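# Tight Exponents for the Stopping Time of Resilient Distributed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many synchronous steps a deterministic algorithm needs to reach exact agreement on an average when each regular agent has at most $f$ Byzantine incoming neighbors, where $f\ge1$ is fixed. We consider networks in which certified propagation delivers every regular initial value to every regular agent. We show that there are undirected $N$-node networks in which this retrieval takes at most $L$ steps without attack and $L+2$ steps under attack, while agreement is possible but needs $\Omega(N^{\alpha}/\log^7N)$ steps. Here $L\ge2$ and
$$\alpha=\frac{f-(f+1)^{2-L}}{2f+1-(f+1)^{2-L}}.$$
The exponent is optimal for all $f$ and $L$. If attack-free retrieval takes at most $L$ steps and agreement is possible, then agents who know the digraph can agree after $O(N^\alpha\log^2N)$ retrievals. The proof rests on an extremal theorem for contagious sets in bootstrap percolation.

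## I. Introduction

Agents that share a load or a resource often have to settle on one common estimate of an average before they act. In a large network, a fixed bound on the total number of compromised agents is hard to justify. Much of the literature on resilient control therefore uses the $f$-local model, which only limits the number of adversaries among the incoming neighbors of each regular agent [1]–[4].

Safi and Dibaji [1] approach averaging in this model through retrieval. Their Secure Accepting and Broadcasting Algorithm (SABA) runs the Certified Propagation Algorithm (CPA) [5], [6] from all sources at once. Communication may stop after $2N-1$ steps, and each agent averages the values it has collected. Their analysis assumes strong $(2f+1)$-robustness. The exact condition for CPA to succeed from every source follows from [3] and is called $f$-resiliency in [1], where its relation to strong robustness is left open. Two improvements suggest themselves: to assume only $f$-resiliency, and to stop early on networks where retrieval is fast.

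We determine how far these improvements can go if the regular agents must finish with the same value. Retrieval alone does not guarantee this, because an adversary can announce different initial values to different neighbors. Under strong robustness, $O(f)$ further retrievals remove the discrepancy. Under $f$-resiliency, the cost can be polynomial in $N$. For $L\ge2$, put
$$\eta=(f+1)^{2-L},\qquad \theta=\frac{f}{2f+1-\eta},\qquad \alpha=\frac{f-\eta}{2f+1-\eta}. \tag{1}$$
Theorem 1 gives networks with attack-free retrieval time at most $L$ on which every deterministic algorithm needs $\Omega(N^\alpha/\log^7N)$ steps, even with unlimited messages and known topology. Theorem 2 matches the exponent on every $f$-resilient digraph on which agreement is possible, provided the topology is known. For example, with $f=1$, retrieval can take $O(\log\log N)$ steps while agreement takes $N^{1/3-o(1)}$. With $f=2$, retrieval can take two steps while agreement takes $N^{1/4-o(1)}$.

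The consensus tools that we use are classical. They are the round lower bound of Fischer and Lynch [7], the three-process impossibility theorem [8], and the phase-king method [9] as extended to general adversaries by Fitzi and Maurer [10]. Junqueira and Marzullo [11] related round complexity to sets of processes that cannot all fail. In the $f$-local model, these are the contagious sets of bootstrap percolation. Exact round complexities on arbitrary graphs are known for oblivious algorithms under a bounded total number of crashes [12], but those results do not address local bounds.

The new question is how large a minimum contagious set can be in a network that supports retrieval. For undirected graphs, the degree bound of [13] gives $O(\sqrt N)$, and better bounds are known under expansion or girth assumptions [14]. Theorem 2 needs no such assumption and allows arbitrary directed degrees. For the lower bound we use random graphs, whose percolation and contagious sets were analyzed in [15], [16]. What we add there is that retrieval remains fast against every $f$-local adversary. We are not aware of an earlier polynomial lower bound for agreement with fixed $f$ on networks with fast retrieval.

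Section II fixes the model. Section III proves the lower bound. Section IV proves the matching upper bound and compares the two graph conditions. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Statement

Throughout, $f\ge1$ is fixed, $r=f+1$, and $N\ge2f+1$. All constants, including those in asymptotic notation, depend only on $f$. In particular, $L$ may grow with $N$.

From (1) we have $1/3<\theta\le1/2$ and
$$\alpha=1-\theta r/f=\theta(1-\eta/f)<\frac{f}{2f+1}. \tag{2}$$
Moreover, $\alpha\ge1/5$ unless $(f,L)=(1,2)$, in which case $\alpha=0$.

### A. Graph Theory

Let $G=(V,E)$ be a digraph on $N$ nodes without self-loops. We write $\mathcal N_v^-$ and $\mathcal N_v^+$ for the incoming and outgoing neighbors of $v$. An undirected edge stands for two opposite edges.

**Definition 1** (Closed and contagious sets). A set $B\subseteq V$ is *closed* if every node outside $B$ has at most $f$ incoming neighbors in $B$. The *closure* $\langle S\rangle$ is the smallest closed set containing $S$. It is obtained by repeatedly adding nodes that have at least $r$ incoming neighbors in the current set. A set $S$ is *contagious* if $\langle S\rangle=V$. The minimum size of a contagious set is denoted by $\kappa$.

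### B. Adversarial Model

The nodes are divided into an adversarial set $A$ and a nonempty regular set $R=V\setminus A$. Adversarial nodes may send arbitrary messages, which may differ from one neighbor to another.

**Definition 2** (Admissible set). A set $A\ne V$ is *admissible*, or $f$-local, if $|\mathcal N_v^-\cap A|\le f$ for all $v\notin A$.

As in [1], [3], the bound is imposed at regular nodes only. The admissible sets are thus the closed sets other than $V$, and they include all sets of at most $f$ nodes. A set is contagious exactly when it contains a regular node for every admissible $A$.

### C. Resilient Retrieval

In CPA, a node accepts a value for source $s$ when it receives that value directly from $s$ or from $r$ incoming neighbors. It then forwards the value. For admissible $A$ and $s\notin A$, define $S_k=S_k(s,A)$ by
$$S_1=(\{s\}\cup\mathcal N_s^+)\setminus A,\qquad S_{k+1}=S_k\cup\{v\notin A:|\mathcal N_v^-\cap S_k|\ge r\}.$$
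No regular node accepts a false value for $s$, since the first to do so would have $r$ adversarial incoming neighbors. By induction, all nodes of $S_k$ hold the true value after $k$ steps.

**Definition 3** (Resiliency and retrieval times). The digraph $G$ is *$f$-resilient* if there is a $k$ such that $S_k(s,A)=V\setminus A$ for all admissible $A$ and all $s\notin A$. The least such $k$ is the *retrieval time* $\tau$. The least $k$ with $S_k(s,\emptyset)=V$ for all $s$ is the *attack-free retrieval time* $\tau_0$.

On an $f$-resilient digraph, $\tau_0\le\tau\le N-1$.

### D. Problem Statement

Each node $i$ starts with $x_i\in[0,1]$, and $x_a=\sum_{i\in R}x_i/|R|$. Algorithms are deterministic and synchronous. They may depend on $G$, may use messages of any size, and prescribe an action for every sequence of received messages.

**Definition 4** (Stopping time). An algorithm achieves *resilient average consensus in $T$ steps* if the following holds for all initial values, all admissible $A$, and all adversarial behaviors. After $T$ steps of communication, all regular nodes output the same number $z$, and
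$$|z-x_a|\le |A|/N. \tag{3}$$
The least achievable $T$ is denoted by $T^*$, with $T^*=\infty$ if there is none.

The tolerance in (3) is needed because an adversary that follows the algorithm cannot be told from a regular node. It is met by averaging the regular values together with values in $[0,1]$ for any of the adversarial nodes. The definition also covers schemes that keep filtering locally after communication stops, as in [1]. Their output is the limit of the filter.

## III. Stopping Time of Resilient Averaging

### A. From Retrieval to Agreement

We first show that retrieval from every source forces a regular majority.

**Lemma 1.** If $G$ is $f$-resilient, then every admissible set satisfies $|A|\le fN/(2f+1)$.

*Proof.* Let $s\in A$ and $F=\mathcal N_s^+\cap R$. Suppose that $|F|\le f$ and $F\ne R$. Then $F$ is admissible and $S_1(s,F)\subseteq A$. Since $A$ is closed, every $S_k(s,F)$ lies in $A$. The nodes of $R\setminus F$ are never reached, which contradicts resiliency.

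Hence each $s\in A$ has at least $\min(r,|R|)$ outgoing neighbors in $R$. Counting edges from $A$ to $R$ gives $\min(r,|R|)\,|A|\le f|R|$. If $|R|\le f$, this yields $N\le2f$, which is excluded. Therefore $r|A|\le f|R|$. ∎

The next proposition adapts [7]–[11] to our problem. It uses two facts about deterministic binary Byzantine agreement on a complete synchronous network. In that problem, the nonfaulty processes must output the same bit, which must equal their input if they all have the same input.

- With $N\ge t+2$ processes and up to $t$ faults, at least $t+1$ steps are necessary [7].
- With three processes and one fault, the problem has no solution [8].

In Algorithm 1, an *exchange* is a fresh run of CPA from all sources for $\tau$ steps. It delivers the message of every regular node to all regular nodes, including the sender.

> **Algorithm 1: Retrieval followed by king phases (after [9], [10])**
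>
> Fix a contagious set $K$ of size $\kappa$. Exchange the initial values. Each node stores one entry per source, replacing a missing value or a value outside $[0,1]$ by $0$.
>
> For each node of $K$ in turn, called the king, perform the following phase on all entries in parallel.
>
> 1. Exchange the entries. A node proposes $y$ if the set of nodes from which it did not receive $y$ is non-contagious.
> 2. Exchange the proposals. If a node receives proposal $y$ from a contagious set $W$, it sets its entry to $y$. If also $V\setminus W$ is non-contagious, the node is *firm* in this phase.
> 3. Exchange the entries. A node that is not firm adopts the king's entry, with the same default rule as above.
>
> Each node outputs the mean of its $N$ entries.

**Proposition 1.** Let $G$ be $f$-resilient. Then $T^*<\infty$ if and only if $V$ is not a union of three non-contagious sets. In that case,
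$$\kappa-1\le T^*\le(3\kappa+1)\tau .$$

*Proof.* Suppose that an algorithm achieves resilient average consensus in $T$ steps. Run it with binary inputs on the complete network, using only the edges of $G$. In one more step, let every node tell all nodes whether its output exceeds $1/2$, and let every node decide by majority.

This solves binary agreement whenever the faulty set $F$ is non-contagious. Indeed, the first $T$ steps form an execution with admissible set $A=\langle F\rangle$, in which the nodes of $A\setminus F$ happen to follow the algorithm. By Lemma 1, the nodes outside $A$ are a strict majority, so all nodes outside $F$ decide alike. If they all have input $y$, then (3) gives $|z-y|<1/2$, and they decide $y$.

Every set of at most $t=\kappa-1$ nodes is non-contagious. Lemma 1 gives $t<N/2$, so $N\ge t+2$. By [7], $T+1\ge\kappa$.

If three non-contagious sets covered $V$, we could take them to be disjoint, and each would be nonempty by Lemma 1. Three processes could simulate one set each, giving their own input to all of its nodes. This would contradict [8].

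Conversely, suppose that no such cover exists, and consider one entry in one phase of Algorithm 1. Two different proposals by regular nodes would yield two non-contagious sets that cover $V$ together with $A$. So the regular nodes propose at most one value. Every contagious set contains a regular node, so step 2 is unambiguous.

If a regular node is firm with value $y$ and set $W$, then $W\setminus A$ is contagious, because it covers $V$ together with $A$ and $V\setminus W$. All regular nodes then hold $y$ after step 2. If no regular node is firm, they all follow the king. In both cases, a phase with a regular king ends in agreement, and $K$ contains such a king.

If all regular nodes begin a phase with $y$, they all propose $y$. They all become firm, since $R$ is contagious and $A$ is not. Thus agreement persists, and the entries of regular sources never change. The outputs are therefore equal and satisfy (3). ∎

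### B. Networks with Fast Retrieval and Slow Agreement

We now seek a graph in which each node together with its neighbors is contagious, even against an adversary, while no small set is contagious.

**Theorem 1.** There is a constant $c_1>0$ such that, for all sufficiently large $N$ and all $L\ge2$, some undirected $f$-resilient graph on $N$ nodes has the following properties:

i) $\tau_0\le L$ and $\tau\le L+2$. If $L=2$, then $\tau\le2$.

ii) Every admissible set has fewer than $\sqrt N$ nodes, and $T^*<\infty$.

iii) $T^*\ge c_1N^\alpha/\ln^7N$.

*Proof.* For $(f,L)=(1,2)$ the complete graph suffices, so assume $\alpha\ge1/5$. Set
$$\lambda=\ln N,\quad d=N^\theta\lambda^3,\quad p=\frac dN,\quad a=Nd^{-r/f},\quad b=\Big\lceil\frac{\lambda^2}{p}\Big\rceil,\quad c=\frac1{12r^r}.$$
By (2),
$$N^\alpha\lambda^{-6}\le a\le N^\alpha\lambda^{-3},\qquad ap=d^{-1/f},\qquad N(ap)^r=a. \tag{4}$$
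Join each pair of nodes independently with probability $p$. For a binomial variable $X$ with mean $\mu$, we use the Chernoff bounds $\Pr(X\le\mu/2)\le e^{-\mu/8}$ and $\Pr(X\ge y)\le2^{-y}$ for $y\ge6\mu$.

*Step 1: Four properties that hold with probability $1-o(1)$.*

**(P1)** All degrees are at least $d/3$, and any two nodes have at most $\gamma=6\lambda^6$ common neighbors.

This follows from the Chernoff bounds, since $Np^2\le\lambda^6$.

**(P2)** If $|S|=xa$ with $x\ge\lambda^2$ and $|S|\le1/p$, then at least $cx^ra$ nodes outside $S$ have at least $r$ neighbors in $S$.

There are at least $N/2$ nodes outside $S$. Each qualifies independently with probability at least
$$\binom{|S|}{r}p^r(1-p)^{|S|}\ge\frac13\Big(\frac{|S|p}{r}\Big)^r .$$
By (4), the mean number is at least $2cx^ra\ge2c\lambda^2|S|$. The failure probability is at most $\exp(-c\lambda^2|S|/4)$. A union bound over the at most $N^{|S|}$ sets of each size proves (P2).

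**(P3)** Any two disjoint sets of $b$ nodes are joined by more than $fb$ edges.

The mean is $b^2p\ge\lambda^2b$, so the total failure probability is at most $N^{2b}e^{-\lambda^2b/8}=o(1)$.

**(P4)** $\kappa=\Omega(a/\lambda)$.

We use the edge-counting argument of [16]. Let $t=\lfloor c'a\rfloor$ for a small constant $c'>0$, and put $t_0=\lfloor t/\lambda\rfloor$ and $M=r(t-t_0)\ge t$. A contagious set of size $t_0$, together with the first $t-t_0$ nodes added to it, spans at least $M$ edges. The probability that some $t$ nodes span this many edges is at most
$$\Big(\frac{eN}{t}\Big)^t\Big(\frac{et^2p}{2M}\Big)^M\le\Big(\frac{eN}{t}\Big)^t(2tp)^{rt}N^{rt_0}\le\big(2^re^{r+1}(t/a)^f\big)^t .$$
Here we used $2tp\ge1/N$ and (4). For small $c'$ the bound is at most $2^{-t}=o(1)$. Thus $\kappa>t_0$.

*Step 2: Growth in the presence of a small closed set.* Assume (P1)–(P4). Let $F$ be closed with $|F|<\lambda^2a$. For $S\subseteq V\setminus F$, let $\Phi(S)$ consist of $S$ and all nodes outside $F$ with at least $r$ neighbors in $S$. We claim:

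(a) If $|S|=xa\le1/p$ and $x\ge\lambda^2$, then $|\Phi(S)|\ge cx^ra\ge2|S|$.

(b) If $|S|>1/p$, then $|\Phi(S)|\ge b$.

(c) If $|S|\ge b$, then $\Phi^3(S)=V\setminus F$.

Claim (a) follows from (P2), since $|F|\le|S|$. For (b), apply (a) to a subset of size $\lfloor1/p\rfloor$. This gives $|\Phi(S)|=\Omega(N)$, while $b=o(N)$.

For (c), let $U_j=V\setminus(F\cup\Phi^j(S))$. Every node of $U_1$ has at most $f$ neighbors in $S$, so $|U_1|<b$ by (P3). A node of $U_{j+1}$ has at most $f$ neighbors in each of $F$ and $\Phi^j(S)$. It therefore has at least $d/4$ neighbors in $U_j$.

If $U_3\ne\emptyset$, we can thus choose $n=\lfloor d/(4\gamma)\rfloor$ nodes in $U_2$. Counting their neighbors with (P1) gives
$$|U_1|\ge \frac{nd}4-\frac{n^2\gamma}2\ge\frac{nd}8=\Omega(d^2/\lambda^6)=\Omega(\lambda b),$$
where the last estimate uses $d^3\ge\lambda^9N$. This contradicts $|U_1|<b$ and proves (c).

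Taking $F=\emptyset$ shows that every set of at least $\lambda^2a$ nodes is contagious. Hence every admissible set has fewer than $\lambda^2a<\sqrt N$ nodes. In particular, (a)–(c) hold with $F=A$ for every admissible $A$.

*Step 3: Retrieval under attack.* Fix an admissible $A$ and $s\notin A$, and put $\xi_k=|S_k(s,A)|/a$. Since the graph is undirected, $s$ has at most $f$ adversarial neighbors. Using $N=(d/\lambda^3)^{1/\theta}$ and $\theta\le1/2$, we obtain
$$\xi_1\ge\frac d{4a}=\frac{d^{(2f+1)/f}}{4N}\ge\frac14\lambda^6d^{\eta/f}.$$
We claim that
$$|S_{L-1}(s,A)|\ge b. \tag{5}$$
If $|S_k|>1/p$ for some $k\le L-2$, this follows from (b). Otherwise, (a) gives $c\xi_{k+1}\ge c^2\xi_k^r\ge(c\xi_k)^r$ for $1\le k\le L-2$. Since $r^{L-2}=1/\eta$,
$$\xi_{L-1}\ge(c\xi_1)^{1/\eta}\ge\lambda^3d^{1/f}.$$
By (4), $|S_{L-1}|\ge\lambda^3/p\ge b$. This proves (5). Claim (c) now shows that the graph is $f$-resilient with $\tau\le L+2$.

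When $L=2$, we have $Np^2=\lambda^6$. With probability $1-o(1)$, any two nodes then have at least $2f+1$ common neighbors, which gives $\tau\le2$.

*Step 4: Retrieval without attack.* We return to the unconditioned random graph. For $s\ne v$, the set $S=S_{L-1}(s,\{v\})$ is independent of the edges at $v$. The probability that $|S|\ge b$ and that $v$ has at most $f$ neighbors in $S$ is therefore at most $e^{-\lambda^2/8}$. With probability $1-o(1)$, this happens for no pair $(s,v)$, and (P1)–(P4) also hold.

On this event, (5) with $A=\{v\}$ shows that $v$ has at least $r$ neighbors in $S\subseteq S_{L-1}(s,\emptyset)$. Hence $\tau_0\le L$.

Finally, three sets of fewer than $\sqrt N$ nodes cannot cover $V$. Proposition 1 gives $T^*<\infty$. Together with (P4) and (4), it also gives $T^*\ge\kappa-1=\Omega(N^\alpha/\lambda^7)$. ∎

On these networks, one retrieval gives every regular node an estimate within $N^{-1/2}$ of $x_a$ after $L+2$ steps. The long delay comes from making the estimates equal. It remains if (3) is relaxed to $|z-x_a|<1/2$, which is all that the lower bound uses.

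## IV. Topology Analysis

### A. Optimality of the Exponent

We next show that no digraph gives a larger exponent. For a closed set $B$, define
$$\delta(B)=\min_{s\in V}|\mathcal N_s^+\setminus B|.$$
In an $f$-resilient digraph, each set $\{s\}\cup\mathcal N_s^+$ is contagious. It is therefore enough to reduce $\delta$ to zero, and we do so by repeated halving.

Lemma 2 shows that a halving is cheap if a small random set brings each node into the closure with probability of order $\delta(B)^{-r/f}$. No independence between nodes is required. Lemma 3 then constructs such a random set.

For $D=\delta(B)\ge1$, put
$$\beta_0=2(8f/D)^{1/f},\qquad \rho=\beta_0^{\,r}.$$
Fix a constant $D_0$ such that $\beta_0\le1$ and $D\beta_0\ge4f^2$ whenever $D\ge D_0$. This is possible because $D\beta_0=16$ for $f=1$, and $D\beta_0\ge2\sqrt D$ for $f\ge2$.

**Lemma 2.** Let $B$ be closed with $D=\delta(B)\ge D_0$. Suppose that a random set $X$, always of size at most $m$, satisfies
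$$\Pr(v\in\langle B\cup X\rangle)\ge\rho\qquad\text{for all }v\in V. \tag{6}$$
Then some set $S$ of at most $rm\log_2N$ nodes satisfies $\delta(\langle B\cup S\rangle)<D/2$.

*Proof.* Define $\beta_{t+1}=D\beta_t^r/(8f)$, so that
$$\beta_t=2^{r^t}(8f/D)^{1/f}.$$
Let $t^*\ge1$ be the first index with $\beta_{t^*}>1$. From $\beta_{t^*-1}\le1$ we get $r^{t^*}\le r\log_2N$.

Suppose that the conclusion fails. For each $t\le t^*$, we construct a random pair $(X_t,Z_t)$ with $|X_t|\le r^tm$ and $Z_t\subseteq\langle B\cup X_t\rangle$ such that
$$\Pr(v\in Z_t)\le\beta_t^f\ \text{ for all }v,\qquad \mathbb E|Z_t|\ge\beta_t^rN. \tag{7}$$
At $t=t^*$ this gives $\mathbb E|Z_t|>N$, a contradiction.

We will use the fact that the inclusion probabilities of a random set can be lowered to any prescribed values by deleting nodes with suitable independent coins. For $t=0$, take $X_0=X$ and thin $\langle B\cup X\rangle$ in this way until every inclusion probability equals $\rho$. Then (7) holds.

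Given $(X_t,Z_t)$ with $t<t^*$, let $C=\langle B\cup X_t\rangle$. Let $Y$ be the set of nodes with an incoming neighbor in $Z_t$. By our supposition, each node of $Z_t$ has at least $D/2$ outgoing neighbors outside $C$. Since $C$ is closed, each of these neighbors is counted at most $f$ times. Thus $|Y|\ge D|Z_t|/(2f)$.

Define
$$u(w)=\max\{0,\ \Pr(w\in Y)-f\beta_t^f\}\le1 .$$
By (7) and $D\beta_t\ge4f^2$,
$$\sum_{w\in V}u(w)\ge N\Big(\frac{D\beta_t^r}{2f}-f\beta_t^f\Big)\ge\frac{ND\beta_t^r}{4f}=2\beta_{t+1}N. \tag{8}$$

Take $r$ independent copies of $(X_t,Z_t)$, and let $X_{t+1}$ be the union of their first components. Fix $w$ and reveal the copies in order, trying to choose a new incoming neighbor of $w$ from each copy of $Z_t$. At most $f$ nodes have been chosen before, and each lies in the next copy with probability at most $\beta_t^f$. So each attempt succeeds with conditional probability at least $u(w)$. If all attempts succeed, $w$ has $r$ distinct incoming neighbors in $\langle B\cup X_{t+1}\rangle$. Hence
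$$\Pr(w\in\langle B\cup X_{t+1}\rangle)\ge u(w)^r .$$

Let $W=\{w:u(w)\ge\beta_{t+1}\}$. By (8), $\sum_{w\in W}u(w)\ge\beta_{t+1}N$. For $w\in W$ we have $u(w)^r\ge\beta_{t+1}^fu(w)$. We can therefore thin the closure to a set $Z_{t+1}\subseteq W$ with
$$\Pr(w\in Z_{t+1})=\beta_{t+1}^fu(w)\qquad(w\in W).$$
Both parts of (7) hold for $t+1$. ∎

**Lemma 3.** Let $G$ be $f$-resilient with $\tau_0\le L$, where $L\ge2$. For every closed $B$ with $D=\delta(B)\ge D_0$, some random set $X$, always of size $O(N^\alpha)$, satisfies (6).

*Proof.* Suppose first that $D\ge N^\theta$. Let $X$ be a uniformly random set of $\lceil\rho N\rceil$ nodes. Then (6) holds, and $\rho N=O(N^{1-\theta r/f})=O(N^\alpha)$ by (2).

Now let $D<N^\theta$. Choose $s$ such that $Q=\mathcal N_s^+\setminus B$ has $D$ nodes. By induction on $k$, each node of $S_k(s,\emptyset)$ lies in the closure of at most $r^{k-1}$ nodes of $\{s\}\cup\mathcal N_s^+$. Put $h=r^{L-1}$. Every $v\in V$ then has a set $Q_v\subseteq Q$ with $|Q_v|\le h$ and
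$$v\in\langle B\cup\{s\}\cup Q_v\rangle .$$

Let $q=\rho^{1/h}$ and $n=\min(D,\lceil qD\rceil+h)$. Let $X$ consist of $s$ and a uniformly random $n$-element subset of $Q$. If $n=D$, then (6) is immediate. Otherwise,
$$\Pr(Q_v\subseteq X)=\prod_{i=0}^{|Q_v|-1}\frac{n-i}{D-i}\ge q^h=\rho .$$

It remains to bound $n$. Since $r/h=\eta$, (2) gives
$$qD=O(D^{1-\eta/f})=O(N^\alpha).$$
If $h\le\ln N$, then $h=O(N^\alpha)$, because either $\alpha\ge1/5$ or $h=2$. If $h>\ln N$, then $\rho\ge N^{-2}$ gives $q\ge e^{-2}$, so $n\le D\le e^2qD$. In both cases $n=O(N^\alpha)$. ∎

**Theorem 2.** Let $G$ be an $f$-resilient digraph with $\tau_0\le L$, where $L\ge2$. Then
$$\kappa=O(N^\alpha\log^2N).$$
Consequently, either $T^*=\infty$ or $T^*=O(\tau N^\alpha\log^2N)$.

*Proof.* Start with $B=\emptyset$. While $\delta(B)\ge D_0$, Lemmas 2 and 3 supply a set $S$ of $O(N^\alpha\log N)$ nodes such that replacing $B$ by $\langle B\cup S\rangle$ at least halves $\delta(B)$. After $O(\log N)$ replacements, some node $s$ has fewer than $D_0$ outgoing neighbors outside $B$.

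Add $s$ and these neighbors to the union of the sets $S$. The result has $O(N^\alpha\log^2N)$ nodes. Its closure contains $\{s\}\cup\mathcal N_s^+$ and hence equals $V$. The bound on $T^*$ follows from Proposition 1. ∎

**Corollary 1.** Consider the $f$-resilient digraphs on $N$ nodes with $T^*<\infty$. Up to polylogarithmic factors, the following hold:

i) For fixed $L\ge2$, the largest $T^*$ subject to $\tau_0\le L$ and $\tau\le L+2$ is $N^\alpha$.

ii) The largest ratio $T^*/\tau$ is $N^{f/(2f+1)}$. It is attained by undirected graphs with $\tau=O(\log\log N)$.

*Proof.* Part i) combines Theorems 1 and 2. The upper bound in ii) follows from Theorem 2 and (2). For the lower bound, take $L=2+\lceil\log_r\ln N\rceil$ in Theorem 1. Then $f/(2f+1)-\alpha\le\eta\le1/\ln N$, so $N^\alpha\ge N^{f/(2f+1)}/e$. ∎

### B. Strong Robustness vs. Resiliency

Following [1], [2], a digraph is *strongly $(2f+1)$-robust* if every nonempty $S\subseteq V$ contains a node $i$ such that $|\mathcal N_i^-\setminus S|\ge2f+1$ or $V\setminus S\subseteq\mathcal N_i^-$. As in [1], we also require $2f+1\le\lceil N/2\rceil$.

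**Proposition 2.** A strongly $(2f+1)$-robust digraph is $f$-resilient, and its admissible sets are exactly the sets of at most $f$ nodes. Hence $\kappa=f+1$ and $T^*\le(3f+4)\tau$.

*Proof.* Resiliency is [1, Theorem 1]. Let $A$ be admissible, and apply the definition to $S=V\setminus A$. No regular node has $2f+1$ incoming neighbors in $A$. So some regular node has all of $A$ among its incoming neighbors, and $|A|\le f$. Since $N\ge4f+1$, three such sets cannot cover $V$, and Proposition 1 applies. ∎

Thus, under strong robustness, the local model allows at most $f$ adversaries in the entire network. Algorithm 1 then needs no knowledge of the edges. Nodes $1,\dots,f+1$ can serve as kings, a set is contagious exactly when it has more than $f$ nodes, and $N-1$ steps suffice for each exchange.

This also measures the gap between the two conditions compared in [1]. Strong robustness forces $\kappa=f+1$. Under $f$-resiliency, the largest possible $\kappa$ is $N^{f/(2f+1)}$ up to polylogarithmic factors.

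## V. Examples

The first values of $\alpha$ are as follows.

| | $L=2$ | $L=3$ | $L=4$ | $L\to\infty$ |
|---|---|---|---|---|
| $f=1$ | $0$ | $1/5$ | $3/11$ | $1/3$ |
| $f=2$ | $1/4$ | $5/14$ | $17/44$ | $2/5$ |
| $f=3$ | $1/3$ | $11/27$ | $47/111$ | $3/7$ |

*One retrieval need not give agreement.* Take the complete graph on five nodes, which is strongly $3$-robust, and let $f=1$. The adversary sends four different initial values in $[0,1]$ to the four regular nodes and then falls silent. Under SABA, each regular node keeps the value it received, since no value for that source is reported by two of its neighbors. The four averages differ.

*Agreement can be impossible on a resilient graph.* Form an array with three rows and $3f+3$ columns, and place $f$ nodes in each cell. Join two nodes if they share a row or a column. We check that this graph is $f$-resilient with $\tau\le4$.

Fix an admissible $A$ and a regular source, say in cell $(1,1)$. Call a row *live* if it contains a regular node. A live row is a clique, so it contains at most $f$ adversaries. Hence two columns other than the first contain no adversary in any live row. Call these columns *clean*.

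In step 1, all regular nodes of row 1 and column 1 accept. The source has at most $f$ adversarial neighbors, so we may assume that cell $(2,1)$ contains a regular node. By step 2, the nodes of row 2 in clean columns accept, using this node and $f$ nodes of row 1. By step 3, so do all regular nodes of row 2 and, if row 3 is live, its nodes in clean columns. By step 4, the remaining regular nodes accept.

However, each row is admissible, and the three rows cover $V$. Proposition 1 gives $T^*=\infty$. This alternative in Theorem 2 therefore cannot be removed.

## VI. Conclusion

For fixed $f$, we have determined the worst-case number of retrieval times needed for deterministic finite-time average consensus, up to polylogarithmic factors, over the $f$-resilient networks on which it is possible. The number is $N^{\alpha}$ when attack-free retrieval takes at most $L$ steps, and $N^{f/(2f+1)}$ in general. In particular, no stopping rule that depends only on $f$ and the retrieval time works on all of these networks.

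The lower bound does not cover randomized algorithms or agreement that is only asymptotic. It also relies on Definition 2. If the local bound were imposed at adversarial nodes too, any $f+1$ incoming neighbors of one node could serve as kings. Finally, the lower bound applies to algorithms that do not know the topology, but the upper bound uses the topology to choose kings and to test sets for contagion. Whether the same exponent can be reached without that knowledge remains open.
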